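# A Short Proof of Long's Bounds on On-line Learning of Smooth Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the on-line prediction of functions on $[0,1]$ whose derivative has $q$-norm at most 1. Long proved that the optimal worst-case total absolute error over $m$ trials is $\Theta(\sqrt{\log m})$ for every $q\ge 2$, and is $\frac12\sqrt{\log_2 m}\pm O(1)$ for $q=2$. We give a short, self-contained proof of both statements. The main simplification is an adversary that builds a curve in the complex plane and reveals only its real part, so that the Lipschitz condition holds automatically. The proof also sharpens the bounds: when $q=2$ and $m$ is a power of two, the optimal error is exactly $\frac12\sqrt{4+\log_2 m}$.

## 1 Introduction

This paper concerns how well a smooth function can be predicted at points that an adversary presents one at a time. Let $F_q$ be the class of functions on $[0,1]$ with $\|f'\|_q\le1$, and let $\mathrm{opt}(F_q,m)$ be the least total absolute error that a learner can guarantee over $m$ trials. Formal definitions are in Section 2. Throughout, $\log$ means $\log_2$.

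Building on work with Kimber [9], Long [10] proved that

$$\mathrm{opt}(F_q,m)=\Theta(\sqrt{\log m})\quad\text{for all } q\ge2, \qquad \mathrm{opt}(F_2,m)=\frac{\sqrt{\log m}}2\pm O(1).$$

These results rest on three bounds. We prove all three from scratch, in the stronger forms shown in Table 1.

| | previous | this paper |
|---|---|---|
| upper bound for $F_2$ | $\frac12\sqrt{\log(m+2)}+1$ [10] | $\frac12\sqrt{4+\log m}$ |
| lower bound for $F_2$ | $\frac12\sqrt{\lfloor\log m\rfloor}$ [9] | $\frac12\sqrt{4+\lfloor\log m\rfloor}$ |
| lower bound for $F_\infty$ | $\frac18\sqrt{\lfloor\log(m+1)\rfloor}$ [10] | $\frac1{2\sqrt e}\sqrt{4+\lfloor\log m\rfloor}$ |

Table 1: Bounds on $\mathrm{opt}(F_2,m)$ and $\mathrm{opt}(F_\infty,m)$.

The largest change is in the lower bound for $F_\infty$. Long's adversary displaces the function at successive midpoints, and passes whenever this would make a slope too steep. To show that passes are not too frequent, he introduces an auxiliary family of functions and bounds $\int (g')^2$ for each member $g$ by a double induction. We instead let slopes be complex, and split a slope $z$ into $z(1+i\delta)$ and $z(1-i\delta)$. These have the same modulus, so the Lipschitz bound is known in advance, whatever the learner does. The passes, the auxiliary functions and the double induction all disappear.

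For the upper bound we keep the algorithm of [9], together with Long's idea of using the entropy of the gaps between inputs as a potential. One orthogonality relation replaces his Lemmas 3–5. One potential covers both interpolation and extrapolation. His entropy inequality gets a one-line proof.

Among later work, Geneson [3] and Geneson and Zhou [5] adapted Long's adversary to other powers of the error; the proof in [3] keeps the passes and the double induction. Xie [13] treated exponents below 2, Geneson, Singh and Wang [4] unbounded domains, and Doron-Arad, Mehalel and Mossel [1] Lipschitz functions of several variables. We know of no earlier simplification of Long's proof.

Our other tools are classical. The view of function values as inner products with $f'$ goes back, in this setting, to Faber and Mycielski [2]. The functions $h_t$ in Section 3 include the unbalanced Haar functions (see [6]). Our complex slopes are Riesz products of the kind that Salem and Zygmund [11] used to build bounded functions with prescribed lacunary coefficients. The resulting curve is a flattened variant of von Koch's [8], and the Pythagorean estimate for its length is the one underlying Jones's traveling salesman theorem [7]. Our contribution there is to use this curve as an adversary.

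## 2 Definitions

For $1\le q\le\infty$, let $F_q$ consist of the absolutely continuous $f:[0,1]\to\mathbf R$ with $\|f'\|_q\le1$. Since $[0,1]$ has measure 1,

$$F_\infty\subseteq F_q\subseteq F_2\qquad(2\le q\le\infty).\tag{1}$$

A target $f$ is hidden from a deterministic algorithm $A$. In trial $t=0,1,\dots,m$, the algorithm sees an input $x_t\in[0,1]$, predicts $\hat y_t\in\mathbf R$, and is then told $f(x_t)$. As in [9, 10], trial 0 is not charged, and

$$\mathrm{opt}(F,m)=\inf_A\ \sup_{f\in F,\ x_0,\dots,x_m\in[0,1]}\ \sum_{t=1}^m|\hat y_t-f(x_t)|.$$

At any moment, a *gap* is an open interval between two neighboring points of the set of inputs seen so far.

Here are Long's two theorems, with the explicit bounds that we obtain.

**Theorem 1** *For all $2\le q\le\infty$ and $m\ge1$,*
$$\frac{\sqrt{4+\lfloor\log m\rfloor}}{2\sqrt e}\le \mathrm{opt}(F_q,m)\le\frac{\sqrt{4+\log m}}2 .$$
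*In particular, $\mathrm{opt}(F_q,m)=\Theta(\sqrt{\log m})$.*

**Theorem 2** *For all $m\ge1$,*
$$\frac{\sqrt{4+\lfloor\log m\rfloor}}{2}\le \mathrm{opt}(F_2,m)\le\frac{\sqrt{4+\log m}}2 .$$
*In particular, $0\le\mathrm{opt}(F_2,m)-\frac12\sqrt{\log m}\le1$.*

By (1), both follow from Theorems 4 and 5 below.

## 3 The upper bound

We need one numerical inequality. It is Lemma 6 of [10] in different notation (see also [12]).

**Lemma 3** *For all $a,b>0$,*
$$a\log\frac{a+b}a+b\log\frac{a+b}b\ \ge\ \frac{4ab}{a+b}.$$

**Proof:** See Appendix A. □

**Theorem 4** *For all $m\ge1$, $\ \mathrm{opt}(F_2,m)\le\sqrt{1+\frac14\log m}$.*

**Proof:** If $x_t$ lies in a gap, the algorithm interpolates linearly between the ends of that gap. Otherwise it predicts the value at the nearest earlier input. Fix $f\in F_2$. A repeated input causes no error and changes nothing, so we may take $x_0,\dots,x_m$ to be distinct.

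For each $t\ge1$, define a function $h_t$ as follows.

- If $x_t$ splits a gap $(u,v)$ into parts of lengths $a=x_t-u$ and $b=v-x_t$, then $\hat y_t=\frac{bf(u)+af(v)}{a+b}$. Put
$$h_t=\frac{b\,\mathbf 1_{(u,x_t)}-a\,\mathbf 1_{(x_t,v)}}{a+b},\qquad\text{so that}\quad \int h_t=0,\quad \|h_t\|_2^2=\frac{ab}{a+b}.$$
- Otherwise $x_t$ adds a gap, of length $d$ say, outside the earlier ones. Let $h_t$ be the indicator function of this gap, so that $\|h_t\|_2^2=d$.

In both cases $|f(x_t)-\hat y_t|=\left|\int f'h_t\right|$, by the fundamental theorem of calculus.

Just before trial $t$, every earlier $h_s$ is constant on each gap and vanishes outside the interval spanned by the inputs. The function $h_t$ is either supported on one gap and has integral zero, or is supported outside that interval. Hence the $h_t$ are pairwise orthogonal. With suitable signs, the Cauchy–Schwarz inequality now gives

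$$\sum_{t=1}^m|f(x_t)-\hat y_t|=\int f'\sum_{t=1}^m\pm h_t\ \le\ \Big\|\sum_{t=1}^m\pm h_t\Big\|_2=\Big(\sum_{t=1}^m\|h_t\|_2^2\Big)^{1/2}.\tag{2}$$

Give a gap of length $\ell$ the potential $\varphi(\ell)=\ell+\frac\ell4\log\frac1\ell$. Trial $t$ raises the total potential by at least $\|h_t\|_2^2$. Indeed, in the first case $\varphi(a)+\varphi(b)-\varphi(a+b)\ge\frac{ab}{a+b}$ by Lemma 3, and in the second $\varphi(d)\ge d$.

There are no gaps after trial 0. After trial $m$ there are $m$ gaps, whose lengths $\ell_1,\dots,\ell_m$ sum to at most 1. Since $\varphi'(\ell)=\frac14\log\frac{16}{e\ell}$, the function $\varphi$ is concave and increasing on $(0,1]$. Therefore

$$\sum_{t=1}^m\|h_t\|_2^2\le\sum_{j=1}^m\varphi(\ell_j)\le m\,\varphi(1/m)=1+\frac{\log m}4 .$$

Substituting into (2) proves the theorem. □

## 4 The lower bound

One adversary gives both lower bounds. It presents midpoints in stages, as in [9, 10]. For $F_2$ it is essentially the adversary of Kimber and Long [9], with an opening move that makes the bound exact.

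**Theorem 5** *Let $m\ge1$, $k=\lfloor\log m\rfloor$ and $R=\sqrt{1+k/4}$. Then*
$$\mathrm{opt}(F_2,m)\ge R\qquad\text{and}\qquad\mathrm{opt}(F_\infty,m)\ge R/\sqrt e .$$

**Proof:** Fix an algorithm. Let $c\in\mathbf C$ and $w:\mathbf C\to\mathbf C$ be parameters, to be chosen below. The adversary assigns a complex value $\gamma(x)$ to each input $x$, and reveals $\operatorname{Re}\gamma(x)$. Whenever it has two options $p\pm r$, it takes one whose real part is farthest from the prediction. This forces an error of at least $|\operatorname{Re}r|$.

It begins with $x_0=0$, $\gamma(0)=0$ and $x_1=1$, $\gamma(1)=\pm c$. Then it plays $k$ stages. In each stage it presents the midpoint of every gap that existed when the stage began. If the gap $(u,u+\ell)$ has *slope* $z=(\gamma(u+\ell)-\gamma(u))/\ell$, the options at its midpoint are

$$\gamma(u+\ell/2)=\gamma(u)+\frac\ell2\,\big(z\pm w(z)\big).$$

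Thus

- the error in this trial is at least $\frac\ell2|\operatorname{Re}w(z)|$, and
- the two halves of the gap have slopes $z+w(z)$ and $z-w(z)$, in some order.

This uses $2^k\le m$ charged trials, and any remaining trials repeat $x_0$. Finally, extend $\gamma$ linearly across the gaps and let $f=\operatorname{Re}\gamma$. This function agrees with every revealed value, so the algorithm makes the same errors when $f$ is the target.

*The class $F_2$.* Take $c=1/R$ and the constant $w=1/(2R)$. All slopes are real. Since $\frac12\big((z+w)^2+(z-w)^2\big)=z^2+w^2$, each stage adds $w^2$ to the mean squared slope. So $\|f'\|_2^2=c^2+kw^2=1$, and $f\in F_2$.

The error is at least $1/R$ in trial 1. It is at least $1/(4R)$ in each stage, because the gap lengths sum to 1. The total is at least $(1+k/4)/R=R$.

*The class $F_\infty$.* Take
$$c=\frac{1+i\sqrt k/2}{R\sqrt e},\qquad w(z)=\frac{iz}{\sqrt k}.$$
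(If $k=0$, there are no stages and $w$ is not needed.) We have $|c|=1/\sqrt e$, and each stage multiplies the modulus of every slope by $|1\pm i/\sqrt k|=\sqrt{1+1/k}$. Since $(1+1/k)^k\le e$, all final slopes have modulus at most 1. So $f\in F_\infty$.

The error in trial 1 is at least $1/(R\sqrt e)$. At the start of any stage, the sum $\sum\ell z$ over the gaps telescopes to $\gamma(1)-\gamma(0)=\pm c$. The error in that stage is therefore at least

$$\sum\frac{\ell\,|\operatorname{Im}z|}{2\sqrt k}\ \ge\ \frac{|\operatorname{Im}c|}{2\sqrt k}=\frac1{4R\sqrt e}.$$

The total is at least $(1+k/4)/(R\sqrt e)=R/\sqrt e$. □

## A Proof of Lemma 3

Since $\frac1X+\frac1Y\ge\frac4{X+Y}$ for $X,Y>0$,

$$a\ln\frac{a+b}a+b\ln\frac{a+b}b=\int_0^1\Big(\frac{ab}{a+bs}+\frac{ab}{b+as}\Big)\,ds\ \ge\ \int_0^1\frac{4ab\,ds}{(a+b)(1+s)}=\frac{4ab}{a+b}\,\ln2 .$$

Now divide by $\ln 2$. □
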